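# Limits of finite-time and fixed-time consensus control of parabolic multi-agent systems with spatially varying links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the finite-time consensus (FTC) and fixed-time consensus (FXC) results of Wang, Li and Huang for heat-equation agents extend to links whose strength varies in space. We treat undirected graphs and controller exponents $1/2\le\alpha<1$. For every $N\ge3$ we construct a chain of $N$ agents whose link weights are smooth and are positive except at one boundary point. Under the fixed-time controller, every proper sub-chain achieves the FXC. The whole chain has undisturbed solutions that never reach consensus, whatever the gains. Within a family containing this example, the chain succeeds exactly when a Dini integral converges. For chains we also prove a gain-independent lower bound on the terminal time, which is attained in the high-gain limit when the links share one profile and $\alpha\ge2/3$. The positive results allow disturbances dominated pointwise by the weakest link.

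## 1. Introduction

For multi-agent systems (MASs) of integrators on an undirected graph, connectivity suffices for agreement in finite time. Cortés [1] and Wang and Xiao [2] gave protocols with this property. Parsegov et al. [3], using the fixed-time stability of Polyakov [4], bounded the terminal time independently of the initial state.

For agents governed by parabolic partial differential equations (PDEs), Pilloni et al. [5] and Bi et al. [6] studied synchronization by boundary control. Labbadi et al. [7] treated robust fixed-time stabilization in Hilbert spaces by maximal monotone operators. Wang, Li and Huang [8] designed in-domain FTC and FXC controllers for disturbed heat equations. In their undirected results connectivity again suffices, and large gains make the terminal time as small as desired.

The links in [8] are equally strong at every location. Degenerate coefficients have been studied for the scalar equation
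$$v_t-\Delta v+b(x)|v|^{q-1}v=0,\qquad 0<q<1.$$
Kondratiev and Véron [9] gave a spectral condition for its extinction in finite time. Belaud, Helffer and Véron [10] showed that for $b=\exp(-|x|^{-s})$ extinction holds if $s<2$ and fails if $s>2$. Belaud and Shishkov [11] proved extinction for $b\ge\exp(-\omega(|x|)/|x|^2)$ under the Dini condition $\int_0^1\omega(r)\,dr/r<\infty$ and regularity assumptions on $\omega$. They later treated nonradial coefficients [12] and obtained some necessary and sufficient conditions for scalar quasilinear equations [13].

These results suggest testing a network link by link: if each link can make its two agents agree in finite time, a connected network should agree too. We show that this is false, and that no test of subnetworks of bounded size can replace it. To our knowledge, this obstruction has not been described before. The contributions, all for $1/2\le\alpha<1$, are the following.

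(1) For every $N\ge3$, we construct a chain that fails to reach consensus for all gains, although all its proper sub-chains succeed (Theorem 3.4). The disagreement survives by passing from one link to another while it travels towards the boundary.

(2) We prove that a Dini condition on connectivity over short intervals suffices on every connected undirected graph (Theorem 3.3). The construction in (1) shows that this condition is sharp even among networks whose proper connected subnetworks all succeed.

(3) For chains, we bound the terminal time from below by an explicit quantity that does not depend on the gains (Theorem 3.2). For a common link profile and $\alpha\ge2/3$, the bound is exact (Corollary 3.1).

Section 2 contains the tools and the model. Section 3 proves the results, Section 4 gives two examples, and Section 5 concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm and for length, and $\|\cdot\|$ for the $L^2$ norm. Put $\mathcal H=\partial_t-k\partial_x^2$. A function $v$ is *subcaloric* if $\mathcal Hv\le0$ weakly. The space $W^{2,1}_2$ consists of the functions with $v,v_x,v_{xx},v_t\in L^2$. For an interval $J$, $\rho_J$ is the distance to its endpoints and $J^*$ is its middle half. Positive constants $c,C$ may change from line to line.

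## 2. Preliminaries

### 2.1 Graph theory

Let $G$ be an undirected connected graph on $\{1,\dots,N\}$, $N\ge2$. Each edge $e=\{i,j\}$ has a weight $a_e=a_{ij}>0$ and a measurable *profile* $b_e:[0,L]\to[0,1]$. Put $a_{ij}=0$ for non-edges, and $b_*=\min_e b_e$. Let $\lambda_2>0$ be the second smallest eigenvalue of the Laplacian with weights $a_{ij}^2$.

A *chain* is the graph with edges $\{j,j+1\}$, which we label $j=1,\dots,N-1$.

**Definition 2.1.** For a profile $b$, let $B(x)=\int_0^xb$ and
$$I(x,m)=\{s\in[0,L]:|B(s)-B(x)|\le m\},\qquad \ell(x,m)=|I(x,m)|.$$
Set
$$\Theta_b(\varepsilon)=\sup_{x\in[0,L]}\int_0^\varepsilon \ell(x,m)^2\,\frac{dm}{m},\qquad T_0(b)=\frac1{k\pi^2}\lim_{\varepsilon\downarrow0}\Theta_b(\varepsilon)\in[0,\infty].$$

Each $I(x,m)$ is an interval with $\int_{I(x,m)}b\le2m$ and $\min\{m,L\}\le\ell(x,m)\le L$. In particular, $T_0(b)<\infty$ if and only if $\Theta_b(\varepsilon)<\infty$ for every $\varepsilon>0$. Increasing $b$ does not increase $T_0(b)$. Since $\ell(x,m)^2\le4\int_{I(x,m)}|s-x|\,ds$, Fubini's theorem gives
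$$\int_0^\varepsilon\ell(x,m)^2\frac{dm}m\le4\int_{I(x,\varepsilon)}|s-x|\log\frac{\varepsilon}{|B(s)-B(x)|}\,ds.\tag{1}$$

### 2.2 Critical lemmas

Both lemmas are standard. The first is a form of Kato's inequality [14].

**Lemma 2.1.** Let $v=(v_0,\dots,v_n)$ be locally in $W^{2,1}_2$. The following inequalities hold weakly.

(i) $\mathcal H|v|\le\mathbf 1_{\{v\ne0\}}\langle v,\mathcal Hv\rangle/|v|$.

(ii) $\mathcal H\max_jv_j\le\sum_j\mathbf 1_{Z_j}\mathcal Hv_j$, where $Z_j$ is the set on which $j$ is the smallest maximizing index.

**Proof.** For smooth convex $\Psi$ we have $\mathcal H\Psi(v)\le\langle\nabla\Psi(v),\mathcal Hv\rangle$. Take $\Psi=(|v|^2+\varepsilon^2)^{1/2}$ or $\Psi=\varepsilon\log\sum_j\exp(v_j/\varepsilon)$, and let $\varepsilon\to0$. In the second case the right side tends to the average of $\mathcal Hv_j$ over the maximizing indices. This gives (ii), because $\mathcal Hv_i=\mathcal Hv_j$ almost everywhere on $\{v_i=v_j\}$. ∎

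Fix a nonzero smooth function with values in $[0,1]$ and support in $[1/4,3/4]$. For an interval $J$, let $H_J$ solve $\mathcal HH_J=0$ on $J$ with zero boundary values, starting from this function rescaled to $J$. Thus $0\le H_J\le1$, and $H_J(\cdot,0)$ is supported in $J^*$.

**Lemma 2.2.** Let $\ell=|J|$, $\rho=\rho_J$ and $\lambda=k\pi^2/\ell^2$. There are absolute constants $c_0\in(0,1)$ and $C$ with the following properties.

(i) If $v$ is subcaloric, $v\le0$ on $\partial J$ and $v(\cdot,0)\le M$ with $M\ge0$, then $v\le2M\mathrm e^{-\lambda t}$.

(ii) $H_J\ge c_0\mathrm e^{-\lambda t}\rho/\ell$ for $t\ge\ell^2/k$.

(iii) If $\mathcal Hv\le h$, where $h\in L^2$ and $\sup_t\int_J|h|\,dx\le\varepsilon$, and if $v\le0$ on the parabolic boundary, then
$$v\le Ck^{-1}\varepsilon\,\rho\,\bigl(1+\log(\ell/\rho)\bigr).$$

**Proof.** Part (i) follows from the maximum principle if $\mathrm e^{-\lambda t}\ge1/2$. Otherwise it follows from the sine series of the solution with initial value $M$.

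For (ii), use $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$, both in the coefficients and in the modes. The higher modes then sum to at most $\sum_{n\ge2}n^2\mathrm e^{-(n^2-1)\pi^2}<1/2$ times the first.

For (iii), comparison with a half-line bounds the Dirichlet heat kernel by $C\min\{(kt)^{-1/2},\rho/(kt)\}$. For $kt\ge\ell^2$, its sine series gives the bound $C\rho\ell^{-2}\mathrm e^{-\lambda t}$. Integrate these bounds in Duhamel's formula. ∎

### 2.3 Problem formulation

With $k>0$, consider
$$y_{i,t}=ky_{i,xx}+u_i+d_i,\qquad y_i(0,t)=y_i(L,t)=0,\qquad y_i(\cdot,0)=y_i^0\in L^2(0,L).\tag{2}$$
For an edge $e=\{i,j\}$ with $i<j$, put $\xi_e=y_i-y_j$ and $Y_e=\int_0^Lb_e\xi_e^2\,dx$. The controller is
$$u_i=-\sum_ja_{ij}f_{ij},\qquad f_{ij}=-f_{ji}=f_e=b_e(x)\left(Y_e^{\alpha-1}\xi_e+\gamma Y_e^{\beta-1}\xi_e+\bar d\operatorname{sign}\xi_e\right),\tag{3}$$
where $1/2\le\alpha<1<\beta$, $\bar d>0$ and $\gamma\in\{0,1\}$. When all $b_e\equiv1$, the cases $\gamma=0$ and $\gamma=1$ are the FTC and FXC controllers of [8].

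As usual, $\operatorname{sign}0=[-1,1]$. If $Y_e=0$, the term $b_eY_e^{\alpha-1}\xi_e$ means $0$ for $\alpha>1/2$. For $\alpha=1/2$ it means $\sqrt{b_e}\,g$ for some $g$ with $\|g\|\le1$. We exclude $\alpha<1/2$, where this term is unbounded near consensus.

Throughout, the disturbances are measurable and
$$|d_i(x,t)|\le d_{\max}b_*(x),\qquad \kappa:=\bar d\sqrt{\lambda_2}-\sqrt N\,d_{\max}>0.\tag{4}$$
The gain condition of [8] implies $\kappa>0$. Without disturbance we take $d_{\max}=0$, so that every $\bar d>0$ is allowed.

Let $\delta_i=y_i-\frac1N\sum_jy_j$, $w=|\delta|$ and $\mathbb V=\|\delta\|^2$.

**Definition 2.2.** The *terminal time* is $t^*=\inf\{t:\mathbb V(s)=0\text{ for all }s\ge t\}$. The system achieves the FTC if $t^*<\infty$ for all initial data and all disturbances satisfying (4). It achieves the FXC if $t^*$ is bounded uniformly over them.

### 2.4 Unique solvability

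**Proposition 2.1.** System (2)–(3) has a unique strong solution $y\in C([0,\infty);L^2)$. It belongs to $W^{2,1}_2((0,L)\times(t_0,t_1))$ for $0<t_0<t_1<\infty$, and also for $t_0=0$ if $y^0\in H_0^1$.

**Proof.** The system is $y_t+\partial\Phi(y)\ni d$, where
$$\Phi(y)=\frac k2\|y_x\|^2+\sum_ea_e\left(\frac{Y_e^\alpha}{2\alpha}+\gamma\frac{Y_e^\beta}{2\beta}+\bar d\int_0^Lb_e|\xi_e|\right)$$
on $H^1_0$, and $\Phi=\infty$ elsewhere. Indeed, the sum over the edges is convex and continuous on $L^2$, so the subdifferentials add.

By [15, Theorem 3.6], for a proper convex lower semicontinuous $\Phi$ with dense domain and a locally square integrable source, this inclusion has a unique strong solution. Its time derivative is locally square integrable for $t>0$, and up to $t=0$ if $\Phi(y^0)<\infty$. Since $\|u\|$ is locally bounded in time, the equation gives the same integrability for $y_{xx}$. ∎

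In particular, $y$ is continuous for $t>0$. We have $f_e\xi_e\ge0$ almost everywhere, $\sum_iu_i=0$, and
$$\sum_ea_e|\xi_e|\ge\Bigl(\sum_ea_e^2\xi_e^2\Bigr)^{1/2}\ge\sqrt{\lambda_2}\,w.$$
Hence (4) gives
$$\langle\delta,\mathcal H\delta\rangle\le-\kappa b_*w-\sum_ea_e\left(Y_e^{\alpha-1}+\gamma Y_e^{\beta-1}\right)b_e\xi_e^2,\tag{5}$$
where terms with $Y_e=0$ are omitted. So $\mathbb V$ is nonincreasing. By Lemma 2.1(i) and comparison with the heat equation,
$$\mathcal Hw\le-\kappa b_*\mathbf 1_{\{w>0\}},\qquad \sup_xw(x,t+1)\le C\,\mathbb V(t)^{1/2}.\tag{6}$$

## 3. Main results

We begin with networks whose links are strong at common locations.

**Theorem 3.1.** Suppose that $T_0(b_*)<\infty$. Then (2)–(4) achieves the FTC, and it achieves the FXC if $\gamma=1$. If $w(\cdot,0)\le M$, then for all $\varepsilon>0$ and $Q>4$,
$$t^*\le\frac{\log(2Q)}{k\pi^2}\left[\left(\frac{\Theta_{b_*}(\varepsilon)}{\log(Q/4)}\right)^{1/2}+\frac{2kQM}{\kappa\varepsilon}\right]^2.\tag{7}$$
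In particular, $\limsup_{\bar d\to\infty}t^*\le T_0(b_*)$ for bounded initial data.

**Proof.** We use Definition 2.1 with $b=b_*$, and we may assume $M>0$.

*Step 1: the estimate (7).* We combine a stationary barrier with an iteration of De Giorgi type. Fix $x\in[0,L]$ and let
$$\psi(s)=\frac\kappa k\int_x^s\bigl(B(r)-B(x)\bigr)\,dr.$$
Then $\psi$ is convex and nonnegative, $\psi(x)=0$, and $k\psi''=\kappa b$. Put
$$M_n=MQ^{-n},\qquad S_n=\{s\in(0,L):\psi(s)<2^{n+1}M_n\},$$
and define $t_0=0$ and $t_{n+1}=t_n+|S_n|^2\log(2Q)/(k\pi^2)$. We claim that
$$w\le(1-2^{-n})\psi+M_n\qquad\text{for }t\ge t_n.\tag{8}$$

For $n=0$ this is the maximum principle. Assume (8), and let $v=w-(1-2^{-n-1})\psi$. For $t\ge t_n$ we have $v\le M_n$ everywhere. We also have $v\le0$ outside the open interval $S_n$, including at $0$ and $L$. Where $v>0$ we have $w>0$, so (6) shows that $v_+$ is subcaloric. Lemma 2.2(i) on $S_n$ gives $v\le M_{n+1}$ for $t\ge t_{n+1}$. This proves (8).

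Evaluating (8) at $x$ gives $w(x,t)=0$ for $t\ge\lim t_n$.

Outside $I(x,m)$ we have $|\psi'|\ge\kappa m/k$. With $m_n=\varepsilon(4/Q)^{n+1}$, it follows that
$$|S_n|\le\ell(x,m_n)+\frac{2^{n+2}kM_n}{\kappa m_n}=\ell(x,m_n)+2^{-n}\frac{kQM}{\kappa\varepsilon}.$$
By monotonicity, $\sum_n\ell(x,m_n)^2\le\Theta_b(\varepsilon)/\log(Q/4)$. Minkowski's inequality now gives (7).

Letting $\bar d\to\infty$, then $\varepsilon\to0$, and then $Q\to\infty$ proves the last assertion. The FTC for $L^2$ data follows from (6).

*Step 2: a local energy estimate for $\gamma=1$.* Fix $x$ and $m>0$. Put
$$q=\frac\beta{\beta-1},\qquad \eta(s)=\left(\min\left\{1,\,2-\frac{|B(s)-B(x)|}m\right\}\right)_+^{\,q}.$$
Then $\eta=1$ on $I(x,m)$ and $\eta=0$ outside $I(x,2m)$. Since $b^2\le b$, we have $(\eta')^2\le q^2m^{-2}\eta^{2/\beta}b$.

Let $X_e=\int\eta^2b_e\xi_e^2$. From (5),
$$\frac12\frac d{dt}\|\eta\delta\|^2+k\|(\eta\delta)_x\|^2+\sum_ea_eX_eY_e^{\beta-1}\le k\int(\eta')^2w^2.$$
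We have $w^2\le C\sum_e\xi_e^2$ and $b\le b_e$. Thus the inequalities of Hölder and Young bound the right side by
$$Cm^{-2}\sum_e\bigl(X_eY_e^{\beta-1}\bigr)^{1/\beta}\le\sum_ea_eX_eY_e^{\beta-1}+Cm^{-2q}.$$
The function $\eta\delta$ vanishes at both ends of $I(x,2m)$. Wirtinger's inequality therefore yields
$$\int_{I(x,m)}w(\cdot,t+\tau)^2\le\exp\left(-\frac{2k\pi^2\tau}{\ell(x,2m)^2}\right)\int_{I(x,2m)}w(\cdot,t)^2+Km^{-2q},\tag{9}$$
with $K>0$ independent of $x,m,t,\tau$, the initial data and the disturbance.

*Step 3: a bound independent of the data.* Now put $m_n=2^{-n}L$. Call $(x,t)$ *$n$-bad* if
$$\int_{I(x,m_n)}w(\cdot,t)^2>2Km_n^{-2q}.$$
Define $c_*$ by $\exp(2k\pi^2c_*)=8\cdot4^q$. Suppose that $(x_n,t_n)$ is $n$-bad and that $t_n\ge\tau_n:=c_*\ell(x_n,2m_n)^2$. By (9),
$$\int_{I(x_n,2m_n)}w(\cdot,t_n-\tau_n)^2>8Km_{n+1}^{-2q}.$$
Four intervals $I(x',m_{n+1})$ with $x'\in I(x_n,2m_n)$ cover $I(x_n,2m_n)$. So there is an $(n+1)$-bad point $(x_{n+1},t_{n+1})$ with $t_{n+1}=t_n-\tau_n$ and $|B(x_{n+1})-B(x_n)|\le2m_n$.

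Start from a $0$-bad point $(x_0,t_0)$. Since $\mathbb V\le\mathbb V(0)$, the construction must stop at some $n$, which means that $t_n<\tau_n$. For $j\le n$ we have $I(x_j,2m_j)\subset I(x_n,6m_j)$. Hence
$$t_0<c_*\sum_{j\le n}\ell(x_n,6m_j)^2\le T_1:=\frac{c_*\Theta_b(12L)}{\log2}.$$
As $I(x,L)=[0,L]$, every solution satisfies $\mathbb V(T_1)\le2KL^{-2q}$. Applying (6), and then (7) from time $T_1+1$, proves the FXC. ∎

For the lower bounds, let $G$ be a chain and let $d=0$. Introduce the partial sums $F_j=\delta_1+\dots+\delta_j$, so that $F_0=F_N=0$. They satisfy
$$\mathcal HF_j=-a_jf_j,\qquad \xi_j=2F_j-F_{j-1}-F_{j+1}\qquad(1\le j<N).\tag{10}$$
Call the initial data *ordered* if $y^0\in H_0^1$ and, for some $c>0$, $F_j(\cdot,0)\ge c\rho_{(0,L)}$ for all $1\le j<N$. An example is $y_1^0=\sin(\pi x/L)$ with all other $y_i^0=0$.

The next lemma shows that a comparison function is affected by link $j$ only where its own difference across that link is positive.

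**Lemma 3.1.** Consider an undisturbed chain with ordered data. Let $J\subset(0,L)$ be an interval. Let $\underline F_1,\dots,\underline F_{N-1}$ be smooth subcaloric functions on $\bar J\times[t_0,t_1]$ which vanish on $\partial J$ and satisfy
$$0\le\underline F_j\le A\le1,\qquad \underline F_j(\cdot,t_0)\le F_j(\cdot,t_0).$$
Put $\underline F_0=\underline F_N=0$ and $\underline\xi_j=2\underline F_j-\underline F_{j-1}-\underline F_{j+1}$. Suppose that
$$\int_{\{x\in J:\ \underline\xi_j(x,t)>0\}}b_j\,dx\le m\qquad\text{for all }j\text{ and }t.$$
Then
$$F_j\ge\underline F_j-C\left(m+m^\alpha A^{2\alpha-1}\right)\rho_J\left(1+\log\frac{|J|}{\rho_J}\right),\tag{11}$$
where $C$ depends only on the parameters of the system and on $\mathbb V(0)$. In particular, $F_j\ge0$ everywhere.

**Proof.** Let $v_j=\underline F_j-F_j$ and $D=\max_{0\le j\le N}v_j$. Then $D=0$ on the parabolic boundary.

At a given point, let $j$ be the smallest maximizing index. It is not $N$, because $v_N=v_0$. If $j=0$, then $\mathcal Hv_j=0$. Otherwise $v_j>v_{j-1}$ and $v_j\ge v_{j+1}$, so (10) gives
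$$\xi_j<\underline\xi_j,\qquad \mathcal Hv_j\le a_jf_j.$$
Moreover, $f_j\le0$ where $\xi_j<0$. By Lemma 2.1(ii),
$$\mathcal HD\le\sum_ja_j|f_j|\mathbf 1_{\Omega_j},\qquad \Omega_j=\{0\le\xi_j<\underline\xi_j\}.$$

At each time, $\int_{\Omega_j}b_j\le m$, and $\xi_j\le2A$ on $\Omega_j$. Since $Y_j\le2\mathbb V(0)$, the last two terms of (3) contribute at most $Cm$ to $\int_{\Omega_j}|f_j|$.

For the first term, let $X=\int_{\Omega_j}b_j\xi_j^2\le\min\{Y_j,4A^2m\}$. If $Y_j>0$, then
$$Y_j^{\alpha-1}\int_{\Omega_j}b_j\xi_j\le Y_j^{\alpha-1}(mX)^{1/2}\le m^\alpha(2A)^{2\alpha-1}.$$
If $Y_j=0$, the contribution is $0$ for $\alpha>1/2$ and at most $\sqrt m$ for $\alpha=1/2$.

Lemma 2.2(iii) now gives (11). For the last assertion, take $J=(0,L)$, $t_0=0$, $\underline F_j=0$, $A=1$ and $m=0$. ∎

**Theorem 3.2.** Suppose that $G$ is a chain, $d=0$, and the data are ordered. Then, for all weights and gains,
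$$t^*\ge\frac1\nu\max_jT_0(b_j),\qquad \nu=\max\left\{1,\frac{2-2\alpha}\alpha\right\}\in[1,2].$$

**Proof.** Fix $j$ and use Definition 2.1 with $b=b_j$. Fix $x\in[0,L]$, $\nu'>\nu$ and $R\ge\pi^2$. Put
$$Q=8\mathrm e^R/c_0,\qquad \sigma_n=\sigma_0Q^{-n},\qquad m_n=\sigma_n^{\nu'}.$$
Here $\sigma_0>0$ is small and independent of $x$, and in particular $L\sigma_0\le1$ and $m_0\le L$. Let $J_n$ be the interior of $I(x,m_n)$ and $\ell_n=|J_n|$. Define $t_0=0$ and $t_{n+1}=t_n+R\ell_n^2/(k\pi^2)$. We claim that
$$F_j(\cdot,t_n)\ge\sigma_n\rho_{J_n}\qquad\text{on }J_n^*.\tag{12}$$

For $n=0$ this holds because the data are ordered. Assume (12). Apply Lemma 3.1 on $J_n\times[t_n,t_{n+1}]$ with
$$\underline F_j=\tfrac14\sigma_n\ell_nH_{J_n}(\cdot,t-t_n),\qquad \underline F_i=0\quad(i\ne j).$$
The initial inequality follows from (12) and $F_i\ge0$. Only $\underline\xi_j$ can be positive, so we may take $m=2m_n$ and $A=L\sigma_n$. Lemma 2.2(ii) gives $\underline F_j(\cdot,t_{n+1})\ge2\sigma_{n+1}\rho_{J_n}$.

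On $J_{n+1}^*$ we have $\rho_{J_n}\ge\rho_{J_{n+1}}\ge m_{n+1}/4$. There the error in (11) is at most
$$C\left(\sigma_n^{\nu'}+\sigma_n^{\alpha\nu'+2\alpha-1}\right)\left(1+\log\frac{4L}{m_{n+1}}\right)\rho_{J_n}.$$
Both exponents exceed $1$. So, for $\sigma_0$ small, this error is at most $\sigma_{n+1}\rho_{J_n}$ for every $n$. This proves (12).

Thus $\mathbb V(t_n)>0$ for all $n$, and
$$t^*\ge\frac R{k\pi^2}\sum_n\ell_n^2\ge\frac{R}{k\pi^2\nu'\log Q}\int_0^{m_0}\ell(x,m)^2\frac{dm}m.$$
Taking the supremum over $x$ gives $t^*\ge RT_0(b_j)/(\nu'\log Q)$. Let $R\to\infty$ and $\nu'\downarrow\nu$. ∎

Theorems 3.1 and 3.2 give the following result.

**Corollary 3.1.** Suppose that all links of a chain have the same profile $b$. Then the FTC holds if and only if $T_0(b)<\infty$, and for $\gamma=1$ the same is true of the FXC. If $\alpha\ge2/3$, $d=0$ and the data are ordered, then
$$\inf_{\bar d>0}t^*=\lim_{\bar d\to\infty}t^*=T_0(b).$$

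We next allow the links to be strong at different locations. The proof carries the energy method of [12, Proposition 2.1] over to graphs.

**Theorem 3.3.** Let $\mu:(0,L]\to(0,L]$ be nondecreasing. Suppose that for every interval $I\subset[0,L]$ of positive length, the edges with $\int_Ib_e\ge\mu(|I|)$ connect all the agents. If
$$\int_0^Lr\log\frac L{\mu(r)}\,dr<\infty,\tag{13}$$
then (2)–(4) achieves the FTC, and it achieves the FXC if $\gamma=1$.

**Proof.** Let $|I|=r$ and $\int_Ib_e\ge\mu(r)$. For $s,s'\in I$,
$$\xi_e(s)^2\le2\xi_e(s')^2+2r\int_I\xi_{e,x}^2.$$
Average in $s'$ with the weight $b_e$, and integrate in $s$. Then sum over these edges, and over a cover of $[0,L]$ by intervals of length $r$ with overlap at most two. By connectivity,
$$\mathbb V\le C\Bigl(r^2\|\delta_x\|^2+\mu(r)^{-1}\sum_eY_e\Bigr).$$
One of the two terms is therefore at least $c\mathbb V$. Integrating (5) in space gives, for every $r\in(0,L]$ and while $\mathbb V>0$,
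$$-\frac{\mathbb V'}{\mathbb V}\ge c\min\left\{r^{-2},\ \mu(r)^\alpha\mathbb V^{\alpha-1}+\gamma\mu(r)^\beta\mathbb V^{\beta-1}\right\}.\tag{14}$$

Put
$$\varepsilon=\frac12\min\left\{\frac{1-\alpha}\alpha,\frac{\beta-1}\beta\right\},\qquad r(z)=\inf\{r:\mu(r)\ge\mu(L)\mathrm e^{-\varepsilon z}\}.$$
Suppose that $\mathbb V\le1$ or $\gamma=1$. With $z=|\log\mathbb V|$, (14) yields
$$-\mathbb V'/\mathbb V\ge c\min\{r(z)^{-2},\mathrm e^{cz}\}.$$
The time spent in $\{0<\mathbb V\le1\}$ is therefore at most
$$C\int_0^\infty\left(r(z)^2+\mathrm e^{-cz}\right)dz\le C+\frac C\varepsilon\int_0^Lr\log\frac{\mu(L)}{\mu(r)}\,dr<\infty.$$
If $\gamma=1$, the same bound holds for the time spent in $\{\mathbb V\ge1\}$. If $\gamma=0$, that time is finite because $\mathbb V'\le-2k\pi^2L^{-2}\mathbb V$. ∎

We now give the main construction. Let $L=1$ and $N\ge3$. Choose nonzero smooth $1$-periodic functions $\theta_1,\dots,\theta_{N-1}$ with values in $[0,1]$ and pairwise disjoint supports. Let $\omega:(0,1]\to(0,1]$ be nondecreasing, with $\omega(0+)=0$, $\omega(1)=1$ and $\omega(x)/x$ nonincreasing. Define $b_j(0)=0$ and
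$$b_j(x)=\exp\left(-\frac{\omega(x)}{x^4}\right)+\mathrm e^{-1/x}\sum_{i\ne j}\theta_i\left(\frac1x\right),\qquad 1\le j<N.\tag{15}$$
Since $\omega(x)\ge x$, these profiles take values in $(0,1)$ on $(0,1]$. The second term is present in any $N-2$ of them at common locations, but never in all $N-1$ at once.

**Theorem 3.4.** Give the chain of $N\ge3$ agents the profiles (15) and arbitrary positive weights. For the system (2)–(4), the following statements hold.

(i) Every proper sub-chain, run by itself, achieves the FTC, and the FXC if $\gamma=1$. For bounded data, its terminal time tends to $0$ as $\bar d\to\infty$.

(ii) If $\int_0^1\omega(x)\,dx/x<\infty$, then the whole chain achieves the FTC, and the FXC if $\gamma=1$.

(iii) If $\int_0^1\omega(x)\,dx/x=\infty$, $d=0$ and the data are ordered, then $\mathbb V(t)>0$ for all $t\ge0$. This holds for all $k,\bar d>0$, $1/2\le\alpha<1<\beta$ and $\gamma\in\{0,1\}$.

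The choice $\omega(x)=1/(1+\log(1/x))$ falls under (iii) and gives $b_j\in C^\infty[0,1]$.

**Proof.** Put $\varphi(x)=\omega(x)/x^4$. This function is decreasing, and
$$\varphi(x)\ge x^{-3},\qquad 8\varphi(x)\le\varphi(x/2)\le16\varphi(x).\tag{16}$$

*Step 1: the mass of an interval.* Fix $i$ and put
$$b(x)=\mathrm e^{-\varphi(x)}+\mathrm e^{-1/x}\theta_i(1/x).$$
Then $b_j\ge b$ for every $j\ne i$. Consider an interval $I=[z-r,z]\subset[0,1]$. Its right half lies in $[z/2,z]$, so
$$\int_Ib\ge\frac r2\,\mathrm e^{-16\varphi(z)}.$$
If $r\ge2z^2$, then $1/x$ runs through a full period on this right half. In that case, since $z\ge r$,
$$\int_Ib\ge\frac{z^2}4\mathrm e^{-2/z}\int_0^1\theta_i\ge\mathrm e^{-C/r}.$$
Together these bounds give
$$-\log\int_Ib\le\frac Cr+16\varphi(z)\mathbf 1_{\{r<2z^2\}}.\tag{17}$$

*Step 2: proof of (i).* Suppose that $r\le1/8$ and $r<2z^2$. Then $z>2r$, so both endpoints of $I$ lie in $[z/2,z]$. Consequently, for $0<|s-x|\le1/8$,
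$$-\log|B(s)-B(x)|\le\frac C{|s-x|}+16\varphi(x)\mathbf 1_{\{|s-x|<8x^2\}},$$
where the last term is absent if $x=0$.

Since $B$ is continuous and strictly increasing, $h:=\sup_x\ell(x,\varepsilon)$ tends to $0$ with $\varepsilon$. For small $\varepsilon$, (1) gives
$$\Theta_b(\varepsilon)\le Ch+C\sup_{x>0}\frac{\omega(x)}{x^4}\min\{h,8x^2\}^2\le C\left(h+\omega(h^{1/4})\right).$$
The last inequality follows by treating $x\le h^{1/4}$ and $x>h^{1/4}$ separately. Hence $T_0(b)=0$.

A proper sub-chain omits some link $i$, so the minimum of its profiles is at least the corresponding $b$. Theorem 3.1 proves (i).

*Step 3: proof of (ii).* As $N\ge3$, every $b_j$ dominates one of the functions $b$ of Step 1. If $r<2z^2$, then $\varphi(z)\le\varphi(\sqrt{r/2})\le4\omega(\sqrt r)/r^2$. Also $1/r\le\omega(\sqrt r)/r^2$. By (17), the connectivity hypothesis of Theorem 3.3 holds with
$$\mu(r)=\exp\left(-C\,\omega(\sqrt r)/r^2\right).\tag{18}$$
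For this $\mu$, the integral in (13) equals $2C\int_0^1\omega(x)\,dx/x$. This proves (ii).

*Step 4: a subsolution that avoids the strong part of every link.* Choose smooth $1$-periodic functions $\chi_i\ge0$ with $\sum_i\chi_i=1$ and $\chi_i=1$ on the support of $\theta_i$. Let
$$\Gamma_{ji}=\frac{\min\{i,j\}\,(N-\max\{i,j\})}N,\qquad p_j(x)=\sum_{i=1}^{N-1}\Gamma_{ji}\,\chi_i(1/x).$$
The matrix $\Gamma$ is the Green function of the discrete Dirichlet Laplacian. Thus $p_0=p_N=0$ and, for $1\le j<N$,
$$\frac1N\le p_j\le N,\qquad 2p_j-p_{j-1}-p_{j+1}=\chi_j(1/x).\tag{19}$$
Where $\chi_j(1/x)>0$, all $\theta_i(1/x)$ with $i\ne j$ vanish. At such points $b_j=\mathrm e^{-\varphi}$.

Put $x_n=2^{-n}$, $J_n=(x_n/8,x_n)$ and $\varphi_n=\varphi(x_n)$. On $J_n$ we have $|p_j'|\le Cx_n^{-2}$ and $|p_j''|\le Cx_n^{-4}$. For $H=H_{J_n}$,
$$
\begin{aligned}
\mathrm e^{\Lambda t}\,\mathcal H\left(\mathrm e^{-\Lambda t}p_jH^2\right)&=-\Lambda p_jH^2-2kp_jH_x^2-4kp_j'HH_x-kp_j''H^2\\
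&\le\left(-\Lambda p_j+\frac{2k(p_j')^2}{p_j}-kp_j''\right)H^2.
\end{aligned}
$$
This is nonpositive for $\Lambda=\Lambda_n:=C_0x_n^{-4}$, with $C_0$ independent of $n$ and $j$.

The interval $J_{n+1}^*=[11x_n/64,25x_n/64]$ lies in $J_n$, at distance at least $3x_n/64$ from its endpoints. By Lemma 2.2(ii), there are $c_1,C_1>0$, independent of $n$, such that
$$N^{-1}\mathrm e^{-\Lambda_n\tau}p_jH_{J_n}(\cdot,\tau)^2\ge c_1\exp\left(-C_1x_n^{-4}\tau\right)\quad\text{on }J_{n+1}^*\tag{20}$$
whenever $\tau\ge x_n^2/k$.

*Step 5: proof of (iii).* Put
$$A_n=\mathrm e^{-\varphi_n/64},\qquad \tau_n=\frac{\omega(x_n)}{64C_1}.$$
Fix a large $n_0$, and let $t_{n_0}=0$ and $t_{n+1}=t_n+\tau_n$. We claim that for all $n\ge n_0$ and $1\le j<N$,
$$F_j(\cdot,t_n)\ge A_n\qquad\text{on }J_n^*.\tag{21}$$
For $n=n_0$ this holds because $F_j(\cdot,0)\ge cx_{n_0}$ on $J_{n_0}^*$, while $A_{n_0}\le\exp(-x_{n_0}^{-3}/64)$.

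Assume (21). Apply Lemma 3.1 on $J_n\times[t_n,t_{n+1}]$ with
$$\underline F_j=\frac{A_n}N\,\mathrm e^{-\Lambda_n(t-t_n)}\,p_j\,H_{J_n}(\cdot,t-t_n)^2.$$
These functions are subcaloric by Step 4. At time $t_n$ they are at most $A_n$ and are supported in $J_n^*$, so they lie below $F_j$.

By (19), $\underline\xi_j>0$ only where $b_j=\mathrm e^{-\varphi}\le\mathrm e^{-\varphi_n}$. We may therefore take $m=\mathrm e^{-\varphi_n}$ and $A=1$. Since $\alpha\ge1/2$, the error in (11) is at most $C\mathrm e^{-\varphi_n/2}$, with $C$ independent of $n$ and $n_0$.

Because $\omega(x)\ge x$, we have $\tau_n\ge x_n^2/k$ when $n_0$ is large. Also $C_1x_n^{-4}\tau_n=\varphi_n/64$. Hence (20) gives, on $J_{n+1}^*$,
$$F_j(\cdot,t_{n+1})\ge c_1\mathrm e^{-\varphi_n/32}-C\mathrm e^{-\varphi_n/2}\ge\mathrm e^{-\varphi_n/8}\ge A_{n+1}.$$
The second inequality holds when $n_0$ is large, and the third follows from (16). This proves (21).

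Finally, $\int_0^1\omega(x)\,dx/x=\infty$ implies $\sum_n\omega(2^{-n})=\infty$, so $t_n\to\infty$. Since $\mathbb V(t_n)>0$ and $\mathbb V$ is nonincreasing, (iii) follows.

The function $\omega(x)=1/(1+\log(1/x))$ satisfies the assumptions on $\omega$ and has a divergent Dini integral. For this choice, every derivative of $\varphi$ and of $\theta_i(1/x)$ grows at most polynomially in $1/x$. So each $b_j$ is smooth and flat at $0$. ∎

**Remark 3.1.** By (18), the smooth chain that fails satisfies the connectivity hypothesis of Theorem 3.3 with
$$\mu(r)=\exp\left(-\frac{C}{r^2\,(1+\log(1/r))^{s}}\right)$$
for $s=1$. For $1<s\le2$, Theorem 3.3 gives consensus for every network with this $\mu$. So the threshold $s=1$ cannot be included, even if all proper connected subnetworks are known to succeed.

## 4. Examples

Both examples are verified analytically, with $L=1$.

**Example 1 (at most one link at each location).** Let $G$ be connected, with edges numbered $1,\dots,M$. Let $d=0$ and $0<\varepsilon\le1/2$. For $n\ge1$ put
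$$U_n=\bigcup_{i=0}^{2^n-1}\left[i2^{-n},\,i2^{-n}+\varepsilon4^{-n}\right),\qquad U_n'=U_n\setminus\bigcup_{l>n}U_l.$$
Let $b_e$ be the indicator of the union of the sets $U_n'$ with $n\equiv e\pmod M$. At most one link acts at each location, and no link acts outside a set of measure at most $\varepsilon$.

If $P$ is a component of $U_n$, then
$$|P\setminus U_n'|\le\sum_{l>n}\left(2^l|P|+1\right)\varepsilon4^{-l}\le\frac7{12}|P|.$$
Every interval of length at least $2^{1-n}$ contains such a component. Hence $\int_Ib_e\ge c|I|^2$ for all $e$ and $I$, and Theorem 3.3 gives the FXC for $\gamma=1$. Together with Theorem 3.4, this shows that connectivity at every interior location is neither necessary nor sufficient.

**Example 2 (any prescribed minimal time).** Fix $\vartheta>0$. Let $b=\exp(-\vartheta16^n)$ on $P_n=[4^{-n},2\cdot4^{-n}]$ for $n\ge1$, and let $b=1$ elsewhere. We show that $T_0(b)=\vartheta/(k\pi^2)$.

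If $x\in P_n$ and $m\ge\exp(-\vartheta16^n)$, then $\ell(x,m)\ge4^{-n}$. Letting $n\to\infty$ gives $\Theta_b(\varepsilon)\ge\vartheta$ for every $\varepsilon>0$.

For the reverse inequality, fix $x$. Suppose that $I(x,m)$ meets at least two of the intervals $P_l$, the longest being $P_n$. Then it contains the gap of length $4^{-n}/2$ to the left of $P_n$, so $4^{-n}\le4m$ and $\ell(x,m)\le8m$. The intervals $I(x,m)$ that meet exactly one $P_l$ are nested, so they all meet the same one. Thus, for some $n=n(x)$ and all $m$,
$$\ell(x,m)\le8m+g_n(m),\qquad g_n(m)=\min\left\{4^{-n},\,2m\exp(\vartheta16^n)\right\}.$$
For $\varepsilon\le1$, the integral $\int_0^\varepsilon g_n^2\,dm/m$ is at most $\vartheta+Cn16^{-n}$. For each fixed $n$, it tends to $0$ with $\varepsilon$. Minkowski's inequality gives $\lim_{\varepsilon\to0}\Theta_b(\varepsilon)\le\vartheta$.

By Corollary 3.1, a chain with this profile achieves the FXC when $\gamma=1$. For $\alpha\ge2/3$, $d=0$ and ordered data, its terminal time tends to $\vartheta/(k\pi^2)$ as $\bar d\to\infty$, and no choice of gains makes it smaller.

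## 5. Conclusions

For $1/2\le\alpha<1$, the controllers of [8] remain effective with spatially varying links under the Dini condition (13). At the borderline of that condition, a chain of any length $N\ge3$ can fail although all its proper sub-chains succeed. Even when a chain succeeds, its terminal time can have a positive lower bound that no gain removes.

Our lower bounds concern the controllers (3) on chains, and they do not exclude other control designs. For $1/2\le\alpha<2/3$, the minimal time for a common profile is determined only up to the factor $\nu\le2$. It also remains open whether the failure in Theorem 3.4 can occur on a complete graph.
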